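# A Short Proof of the Log-Free Complexity Bound for Weak MVIs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pethick, Mavrothalassitis and Cevher (2025) showed that a hybrid proximal extragradient method solves inclusions satisfying the weak Minty variational inequality (MVI) in $\mathcal O(1/\varepsilon)$ oracle calls for every $\rho>-1/L$. We give a short proof for the same algorithm, parameter ranges and constants. Its main step compares the inner iterates with the exact proximal point, which reduces the analysis of the inner loop to two triangle inequalities. Two parts of the published statement are false as printed: a $\liminf$ must be an $\inf$, and the outer iterates need not converge to a solution. We give counterexamples to both and prove corrected statements with no loss in complexity.

## 1 Introduction

The weak MVI (Diakonikolas et al., 2021) describes a class of nonmonotone problems through a parameter $\rho$, and the class grows as $\rho$ decreases. For an $L$-Lipschitz operator, relaxed extragradient methods cover $\rho>-1/(2L)$ (Pethick et al., 2022). Inexact proximal methods cover $\rho>-1/L$ at the price of a factor $\ln(1/\varepsilon)$ (Alacaoglu et al., 2024).

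Pethick, Mavrothalassitis & Cevher (2025), henceforth [PMC], removed this factor in their Theorem 6.1 and Corollary 6.3. The hard part is to show that their inner loop stops after a number of steps independent of $\varepsilon$. Their proof measures every quantity against the first inner step. It takes eight lemmas, including an argument by contradiction that the inner iterates cannot return too close to their starting point. This suggests a question:

*Is there a direct reason why a fixed number of inner steps is enough?* (⋆)

There is. The inner loop is a $q$-contraction started at the current iterate. If $r$ is the distance from that iterate to the fixed point, then after $n$ steps the displacement is at least $(1-q^n)r$ and the error is at most $(1+q)q^nr$. The loop stops once the error is small relative to the displacement, and $r$ cancels from this ratio.

**Table 1:** The two proofs of the complexity bound.

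| Step | [PMC] | This paper |
|---|---|---|
| Outer decrease | Fact A.5, Prop. 5.1, Thms. C.1 and 5.3 | Expanding a square |
| Passing the stopping test | Lemmas A.4 and D.1, Section 6.1 | One Cauchy–Schwarz inequality |
| Inner error | Lemmas D.2–D.5 | Two triangle inequalities |
| Number of inner steps | Lemmas D.6–D.8 | $\ln x\le x-1$ |

The paper has two contributions.

(i) **Short proof.** Sections 5 and 6 prove the rate, both bounds on the inner loop and the oracle complexity for the unmodified algorithm. No result of [PMC] is used.

(ii) **Corrected statement.** Theorem 6.1 of [PMC] also asserts that the outer iterates converge to a solution. This fails on a strongly monotone linear problem in $\mathbb R^3$ (Section 8). We prove it in the unconstrained and single-step cases, and in general after adding a check that needs no oracle calls (Section 7). Section 8 also shows that the constant in the rate must be defined by an infimum for the bound to hold at every horizon.

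## 2 Related work

Relative error criteria followed by a projection or extragradient correction are due to Solodov & Svaiter (1999a;b), who also showed that the method of Tseng (2000) fits their framework. Iusem et al. (2003) used such criteria without monotonicity, and Marcavillaca & Roldán (2026) develop them for warped resolvents of monotone operators. Halfspace projections for weak MVIs appear in Pethick et al. (2022) and Evens et al. (2025). Our outer estimate is the standard one for these methods. It is the adaptive form of the calculation in [PMC, Thm. 5.5].

Approximating a proximal step by a contraction goes back to Nemirovski (2004), and Pethick et al. (2023) use the same inner iteration as here. The closest precedent for our main step is Alacaoglu et al. (2024), who measure inner accuracy relative to the distance to the exact proximal point. Their relative tolerance tends to zero, which produces the logarithm. We apply that comparison to the stopping test of [PMC], where a fixed tolerance suffices. Lemma 6.1 is the pointwise form of a known fact: for $\theta\le1$, the identity minus a $\theta$-Lipschitz map is $1/(1+\theta)$-cocoercive (see Bauschke & Combettes, 2017, Prop. 4.11, for $\theta=1$). We know of no earlier proof of the theorem other than the original.

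## 3 Preliminaries

The problem is to find $z\in\mathbb R^d$ with
$$0\in Sz:=Fz+Az .$$
We denote the set of solutions by $\operatorname{zer}S$.

**Assumption 3.1.**

(i) $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, where $L>0$ without loss of generality.

(ii) $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is maximally monotone.

(iii) There are $\rho>-1/L$ and a nonempty set $\mathcal Z^\star\subseteq\operatorname{zer}S$ such that
$$\langle s,z-z^\star\rangle\ge\rho\|s\|^2\qquad\text{whenever } s\in Sz \text{ and } z^\star\in\mathcal Z^\star .$$

We use Banach's fixed point theorem and two textbook facts about a maximally monotone $A$ (Bauschke & Combettes, 2017). First, for $\gamma>0$ the resolvent $J:=(\mathrm{id}+\gamma A)^{-1}$ is single-valued, defined everywhere and nonexpansive. Second, the graph of $A$ is closed. The second fact is needed only in Section 7.

## 4 Algorithmic construction

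The following is Algorithm 1 of [PMC], with the inner iterates indexed.

---

**Algorithm 1** Hybrid proximal extragradient method

**Require:** $z^0\in\mathbb R^d$, $\ \max\{0,-\rho\}<\gamma<1/L$, $\ \delta\le\rho$, $\ 0\le\sigma<1+\delta/\gamma$, $\ \lambda_k\in(0,2)$.

**For** $k=0,1,\dots$

1. Set $w_0=z^k$. For $j=1,2,\dots$ compute
$$w_j=J(z^k-\gamma Fw_{j-1}),\qquad u_j=z^k-w_j,\qquad e_j=\gamma(Fw_{j-1}-Fw_j),\qquad v_j=u_j-e_j,$$
and stop at the first $j$ for which
$$\langle u_j,v_j\rangle\ge(1-\sigma)\|v_j\|^2. \tag{1}$$

2. Set $\bar z^k=w_j$, $\bar v^k=v_j$ and
$$z^{k+1}=z^k-\lambda_k\alpha_k\bar v^k,\qquad \alpha_k=\frac{\langle \bar v^k,z^k-\bar z^k\rangle}{\|\bar v^k\|^2}+\frac\delta\gamma . \tag{2}$$

---

We call $u_j$ the *displacement* and $e_j$ the *error*, and write
$$q:=\gamma L,\qquad c:=1+\delta/\gamma-\sigma>0 .$$

The definition of $J$ gives $z^k-\gamma Fw_{j-1}-w_j\in\gamma Aw_j$. Adding $\gamma Fw_j$ shows that $v_j\in\gamma Sw_j$. Algorithm 1 is therefore an instance of the *implicit scheme*, which applies (2) to any pair satisfying
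$$\bar v^k\in\gamma S\bar z^k,\qquad \langle z^k-\bar z^k,\bar v^k\rangle\ge(1-\sigma)\|\bar v^k\|^2. \tag{3}$$
If $\bar v^k=0$, then $\bar z^k$ is a solution. In that case we set $\alpha_k=c$, so that $z^{k+1}=z^k$.

## 5 Analysis of the implicit scheme

The outer estimate does not depend on how the pair in (3) is found.

**Proposition 5.1.** *Under Assumption 3.1(iii), iterates obeying (2) and (3) satisfy, for every $z^\star\in\mathcal Z^\star$,*
$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\lambda_k(2-\lambda_k)\,c^2\|\bar v^k\|^2. \tag{4}$$

*Proof.* The weak MVI and $\delta\le\rho$ give $\langle\bar v^k,\bar z^k-z^\star\rangle\ge\frac\delta\gamma\|\bar v^k\|^2$. Adding $\langle\bar v^k,z^k-\bar z^k\rangle$ to both sides gives $\langle\bar v^k,z^k-z^\star\rangle\ge\alpha_k\|\bar v^k\|^2$. By (3) we have $\alpha_k\ge c>0$, so
$$\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2
=2\lambda_k\alpha_k\langle\bar v^k,z^k-z^\star\rangle-\lambda_k^2\alpha_k^2\|\bar v^k\|^2
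\ge\lambda_k(2-\lambda_k)\,c^2\|\bar v^k\|^2 .\qquad\square$$

## 6 Analysis of the explicit scheme

It remains to bound the length of the inner loop. One criterion handles both a single step and several steps.

**Lemma 6.1.** *Let $\theta\in[0,1]$ and $\sigma\ge\theta/(1+\theta)$. If $\|e_j\|\le\theta\|u_j\|$, then (1) holds at step $j$.*

*Proof.* Drop the index. By $v=u-e$ and the Cauchy–Schwarz inequality,
$$(1+\theta)\langle u,v\rangle-\|v\|^2=\theta\|u\|^2+(1-\theta)\langle u,e\rangle-\|e\|^2\ge\big(\theta-(1-\theta)\theta-\theta^2\big)\|u\|^2=0 .$$
This implies (1), because $1/(1+\theta)\ge1-\sigma$. $\square$

### 6.1 One inner step

Since $w_0=z^k$, Lipschitz continuity gives
$$\|e_1\|\le q\|u_1\|. \tag{5}$$
If $q\le1$ and $\sigma\ge1/2$, then Lemma 6.1 with $\theta=1$ shows that the loop stops at once.

### 6.2 Several inner steps

The next lemma answers (⋆).

**Lemma 6.2.** *Under Assumption 3.1(i)–(ii), if $q<1$, then for every $n\ge1$,*
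$$\|e_n\|\le\frac{(1+q)\,q^n}{1-q^n}\,\|u_n\| .$$

*Proof.* The map $w\mapsto J(z^k-\gamma Fw)$ is a $q$-contraction. Let $p$ be its fixed point and let $r=\|z^k-p\|$, so that $\|w_j-p\|\le q^jr$ for all $j\ge0$. The triangle inequality through $p$ gives both
$$\|u_n\|\ge(1-q^n)\,r\qquad\text{and}\qquad \|e_n\|\le q\|w_{n-1}-w_n\|\le(1+q)\,q^n r .\qquad\square$$

In particular, the loop terminates for every $\sigma>0$. To state the main theorem, define
$$q_n:=1-\frac{\ln n}{n},\qquad \sigma_n:=\frac{1+q_n}{n+q_n}=\frac{2-\ln(n)/n}{n+1-\ln(n)/n}.$$

**Theorem 6.3.** *Let Assumption 3.1 hold and let $\kappa:=\inf_k\lambda_k(2-\lambda_k)>0$. For all $z^\star\in\mathcal Z^\star$ and $K\ge1$, the iterates of Algorithm 1 satisfy*
$$\min_{0\le k<K}\operatorname{dist}(0,S\bar z^k)^2\le\frac{\|z^0-z^\star\|^2}{\kappa\gamma^2(1+\delta/\gamma-\sigma)^2K}. \tag{6}$$
*The inner loop obeys the following bounds.*

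(i) *If $\sigma\ge1/2$, it stops after one step, even when $\gamma=1/L$. With $\delta=\rho$, such a $\sigma$ can be chosen whenever $\rho>-\gamma/2$.*

(ii) *If $n\ge2$, $\gamma=q_n/L$ and $\sigma\ge\sigma_n$, it stops after at most $n$ steps. With $\delta=\rho$, such a $\sigma$ can be chosen whenever*
$$\rho>-\frac1L\Big(1-\frac{\ln n}{n}\Big)\frac{n-1}{n+1-\ln(n)/n}.$$

*Proof.* To get (6), sum (4) over $k<K$ and use $\gamma\operatorname{dist}(0,S\bar z^k)\le\|\bar v^k\|$.

The bound in (i) was shown in Section 6.1. It also covers $n=2$ in (ii), since $\sigma_2>1/2$. For $n\ge3$ we have $q_n^n\le e^{-\ln n}=1/n$, so Lemma 6.2 gives
$$\|e_n\|\le\theta\|u_n\|\qquad\text{with}\qquad\theta=\frac{1+q_n}{n-1}<1 . \tag{7}$$
Since $\theta/(1+\theta)=\sigma_n$, Lemma 6.1 applies.

The two conditions on $\rho$ are rearrangements of $1/2<1+\rho/\gamma$ and $\sigma_n<1+\rho/\gamma$. Each implies $\gamma>-\rho$. $\square$

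Counting oracle calls now gives the complexity bound.

**Corollary 6.4.** *Let $z^0\ne z^\star$. In case (i) of Theorem 6.3, with $n=1$, and in case (ii), Algorithm 1 finds a point with $\operatorname{dist}(0,S\bar z^k)^2\le\varepsilon$ using at most*
$$(n+1)\left\lceil\frac{\|z^0-z^\star\|^2}{\kappa\gamma^2c^2\,\varepsilon}\right\rceil$$
*calls to each of $F$ and $J$. Case (i) is available for every $\rho>-1/(2L)$. For every $\rho\in(-1/L,0]$, case (ii) is available with*
$$n=\Big\lceil\frac6\eta\ln\frac3\eta\Big\rceil,\qquad\eta:=1+\rho L,$$
*and the choice $\delta=\rho$, $\sigma=\sigma_n$ then gives $\gamma c\ge\eta/(3L)$.*

*Proof.* An outer iteration evaluates $F$ at most $n+1$ times and $J$ at most $n$ times, so the count follows from (6). If $\rho>-1/(2L)$, then $\rho>-\gamma/2$ for $\gamma$ close enough to $1/L$.

For the last claim, put $t=\ln(3/\eta)$, so that $1<t\le\eta n/6$. From $\ln x\le x-1$,
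$$2+\ln n=2+t+\ln\frac{\eta n}3\le1+t+\frac{\eta n}{3}\le\frac{2\eta n}3 .$$
Since $q_n\sigma_n\le2/n$, it follows that
$$L\gamma c=q_n(1-\sigma_n)+\eta-1\ge\eta-\frac{2+\ln n}{n}\ge\frac\eta3 .$$
In particular $c>0$, so the parameters are admissible. $\square$

*Remark 6.5.* These are the thresholds and constants of [PMC, Thm. 6.1 and Cor. 6.3], with the number of outer iterations rounded up to an integer. Their part (ii) also allows $n=1$, where it requires $\sigma>1$ and so follows from (i). Their definition of $\kappa$ uses a $\liminf$, which agrees with ours for constant $\lambda_k$. The general case is discussed in Remark 8.3.

## 7 Convergence of the iterates

The proof of the complexity bound is complete. We turn to the remaining assertion of [PMC, Thm. 6.1], that $z^k$ converges to a solution when $\mathcal Z^\star=\operatorname{zer}S$.

Inequality (4) controls the residual at $\bar z^k$. To draw a conclusion about $z^k$, we need an upper bound on $\|z^k-\bar z^k\|$, which the one-sided test (1) does not provide. A sufficient bound is
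$$(1-q)\|u_j\|\le2\|v_j\|. \tag{8}$$

**Theorem 7.1.** *Let Assumption 3.1 hold and let $\liminf_k\lambda_k(2-\lambda_k)>0$.*

(i) *The iterates of Algorithm 1 satisfy $\operatorname{dist}(\bar z^k,\operatorname{zer}S)\to0$ and $\min_{k<K}\operatorname{dist}(0,S\bar z^k)^2=o(1/K)$.*

(ii) *If $\mathcal Z^\star=\operatorname{zer}S$, and either $A=0$ or $\sigma\ge1/2$, then $z^k$ converges to a point of $\mathcal Z^\star$.*

(iii) *Suppose the inner loop instead stops when (1) and (8) both hold. Then Theorem 6.3 and Corollary 6.4 remain valid as stated, and $z^k$ converges to a point of $\mathcal Z^\star$ whenever $\mathcal Z^\star=\operatorname{zer}S$.*

The proof is in Appendix A. The check (8) uses only vectors that the algorithm has already computed.

## 8 Tightness of the statement

Neither of our two changes to the published statement can be dropped. The first example concerns convergence of the outer iterates.

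**Theorem 8.1.** *On $\mathbb R^3$, let $A$ be the normal cone of the plane $\{y=0\}$ and let*
$$F(x,y,t)=(3x-7y,\ 7x+3y,\ 4t).$$
*Assumption 3.1 holds with $L=\sqrt{58}$, $\rho=0$ and $\mathcal Z^\star=\operatorname{zer}S=\{0\}$. With $\gamma=1/8$, $\delta=0$, $\sigma=2/5$, $\lambda_k=1$ and $z^0=(3,7,1)$, Algorithm 1 produces*
$$z^k=\big(3,\,7,\,(3/4)^k\big),\qquad \bar z^k=\big(0,\,0,\,(3/4)^{k+1}\big),\qquad \bar v^k\neq0 .$$
*Thus $z^k$ converges to a point that is not a solution.*

The computation is in Appendix B.

*Remark 8.2.* The example is consistent with the complexity bound, which concerns $\bar z^k$. Since $F$ is strongly monotone, however, it also contradicts the linear convergence of $\operatorname{dist}(z^k,\operatorname{zer}S)$ stated in [PMC, Thm. 7.3].

*Remark 8.3.* If $\kappa$ is defined by a $\liminf$, then (6) holds for all sufficiently large $K$ by Theorem 7.1(i), but it can fail for a given $K$. Take $F=\mathrm{id}$ on $\mathbb R$, $A=0$, $\gamma=\sigma=1/2$, $\rho=\delta=0$ and $z^0=1$. Then $\bar z^k=z^k/2$ and $z^{k+1}=(1-\lambda_k/2)z^k$. Let $\lambda_k=\lambda$ for $k<65$ and $\lambda_k=1$ afterwards, so that the $\liminf$ equals $1$. At $K=65$ the right side of (6) is $16/65<1/4$, while the left side tends to $1/4$ as $\lambda\to0$.

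## 9 Conclusion

The log-free bound for $\rho>-1/L$ rests on one comparison. After $n$ inner steps, the error is bounded above and the displacement is bounded below by multiples of the distance to the exact proximal point. Their ratio is therefore bounded in terms of $\gamma L$ and $n$ alone. The same comparison shows that the check (8), which restores convergence of the outer iterates, leaves the bounds on the inner loop unchanged.

# Appendix

## A Proofs for Section 7 (Convergence of the iterates)

*Proof of Theorem 7.1.* Proposition 5.1 applies under either stopping rule. Hence $(z^k)$ is bounded and $\sum_k\|\bar v^k\|^2<\infty$. The graph of $S$ is closed, because $F$ is continuous and the graph of $A$ is closed. Every cluster point of $(\bar z^k)$ therefore lies in $\operatorname{zer}S$.

*Part (i).* Fix $z^\star\in\mathcal Z^\star$. Since $z^\star=J(z^\star-\gamma Fz^\star)$,
$$\|w_j-z^\star\|\le\|z^k-z^\star\|+q\|w_{j-1}-z^\star\| .$$
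By induction, $\|w_j-z^\star\|\le\|z^k-z^\star\|/(1-q)$ for all $j$. Thus $(\bar z^k)$ is bounded, and $\operatorname{dist}(\bar z^k,\operatorname{zer}S)\to0$. The second claim follows from
$$\frac K2\min_{k<K}\|\bar v^k\|^2\le\sum_{k\ge\lfloor K/2\rfloor}\|\bar v^k\|^2\to0 .$$

*Convergence under (8).* Suppose that $\mathcal Z^\star=\operatorname{zer}S$ and that (8) holds whenever the inner loop stops. Then $z^k-\bar z^k\to0$, so $(z^k)$ has a cluster point $z^\infty\in\mathcal Z^\star$. By (4), $\|z^k-z^\infty\|$ is nonincreasing, and hence $z^k\to z^\infty$.

*Part (ii).* It suffices to verify (8). If $\sigma\ge1/2$, the loop stops at $j=1$, and (5) gives $\|v_1\|\ge(1-q)\|u_1\|$. If $A=0$, take $p$ and $r$ as in Lemma 6.2. Then $v_j=\gamma Fw_j$ and $z^k-p=\gamma Fp$, so for every $j\ge1$,
$$\|v_j\|\ge r-q\|w_j-p\|\ge(1-q^2)\,r,\qquad \|u_j\|\le(1+q)\,r .$$
These two bounds imply (8).

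*Part (iii).* Convergence was shown above. For the bounds on the inner loop, recall that the proof of Theorem 6.3 verifies (1) either at $j=1$ or at $j=n\ge3$. By (5) and (7), in both cases $\|e_j\|\le\frac{1+q}2\|u_j\|$. Hence
$$\|v_j\|\ge\|u_j\|-\|e_j\|\ge\tfrac{1-q}2\|u_j\|,$$
so (8) holds at the same step. For any other parameters with $\sigma>0$, Lemmas 6.1 and 6.2 show in the same way that (1) and (8) hold for all large $j$, so the modified loop still terminates. $\square$

## B Proofs for Section 8 (Tightness of the statement)

*Proof of Theorem 8.1.* The linear map $F$ has norm $\sqrt{58}<8$. Every $s\in Sz$ satisfies $\langle s,z\rangle=\langle Fz,z\rangle\ge3\|z\|^2$, and $0\in S0$. Hence $\operatorname{zer}S=\{0\}$, Assumption 3.1 holds with $\rho=0$, and the parameters are admissible. The resolvent $J$ sets the second coordinate to zero.

Let $z^k=(3,7,t)$ with $0<t\le1$. The inner loop computes:

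| $j$ | $w_j$ | $\gamma Fw_j$ | $u_j$ | $v_j$ |
|---|---|---|---|---|
| 0 | $(3,\,7,\,t)$ | $(-5,\,21/4,\,t/2)$ | | |
| 1 | $(8,\,0,\,t/2)$ | $(3,\,7,\,t/4)$ | $(-5,\,7,\,t/2)$ | $(3,\,35/4,\,t/4)$ |
| 2 | $(0,\,0,\,3t/4)$ | $(0,\,0,\,3t/8)$ | $(3,\,7,\,t/4)$ | $(0,\,0,\,3t/8)$ |

The test (1) fails at $j=1$, because
$$\langle u_1,v_1\rangle-\tfrac35\|v_1\|^2=\frac{7t^2-407}{80}<0 .$$
It passes at $j=2$, because $\langle u_2,v_2\rangle=\frac23\|v_2\|^2$. Therefore $\bar z^k=w_2$, $\bar v^k=v_2\ne0$, $\alpha_k=2/3$ and $z^{k+1}=(3,7,3t/4)$. The claim follows by induction. $\square$
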